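\documentclass[final,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}
\biboptions{round,authoryear}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the minimax lower bound for kink location under long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Wishart's lower bound $n^{-\alpha s/(2s+\alpha)}$ for locating a jump in the first derivative of a regression function observed in fractional Gaussian noise. The kink is moved by a compactly supported bump, and the bump is absorbed by an explicit shift of the white noise that drives the errors. The argument is self-contained and uses no integration with respect to fractional Brownian motion. It applies to smoothness balls of every radius and shows how the bound depends on the radius and on the size of the jump.
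\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A kink of a regression function is a point where its first derivative jumps. The problem of locating a kink was studied for independent errors by \citet{CR08} and \citet{GJTZ08}, and for long-range dependent errors by \citet{W09,W11}. In the dependent setting the data are a path of
\begin{equation}
Y(t)=\int_0^t\mu(x)\,dx+\varepsilon^\alpha B_H(t),\qquad t\in\R.
\label{eq:model}
\end{equation}
Here $\mu$ is unknown, $\varepsilon\asymp n^{-1/2}$ and $\alpha=2-2H$. The process $B_H$ is fractional Brownian motion (fBm): the centred Gaussian process with $B_H(0)=0$ and $\E|B_H(t)-B_H(u)|^2=|t-u|^{2H}$. Long-range dependence corresponds to $0<\alpha<1$ and white noise to $\alpha=1$.

How well the kink can be located depends on the smoothness of the rest of $\mu$. Write $\widetilde g(\omega)=\int_\R e^{-2\pi i\omega x}g(x)\,dx$. For $f\in C^2(\R)$ with $f''\in\mathscr L_1(\R)$, put
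\[
[f]_s=\frac1{4\pi^2}\int_\R\big|\widetilde{f''}(\omega)\big|\,|\omega|^{s-2}\,d\omega .
\]
If $f$ itself is integrable, this equals $\int_\R|\widetilde f(\omega)||\omega|^s\,d\omega$.

\begin{definition}
\label{def:class}
Fix an integer $s\ge2$ and a real number $a\ne0$. For $\theta\in(0,1)$ and $L>0$, the class $\mathscr F_s(\theta,L)$ consists of the functions $\mu\in\mathscr L_1(\R)\cap\mathscr L_2(\R)$ of the form
\[
\mu(x)=a(x-\theta)_++f(x),\qquad [f]_s\le L .
\]
The union of these classes over $L>0$ is denoted by $\mathscr F_s(\theta)$.
\end{definition}

Thus $\mu'$ jumps by $a$ at $\theta$, and the Fourier condition is placed on the smooth part of $\mu$. This corrects a slip in Definition~1 of \citet{W11}, which asks for $\int|\widetilde\mu(\omega)||\omega|^s\,d\omega<\infty$. By Fourier inversion that condition makes $\mu$ continuously differentiable, so the class as printed is empty. The proof in that paper checks the condition only for the smooth term that it adds to $\mu$. The reading adopted here is also that of \citet[Definition~2]{GTZ06}, applied to $\mu'$, on whose argument that proof is modelled.

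For white noise the minimax rate is $n^{-s/(2s+1)}$ \citep{GTZ06,GJTZ08}; see \citet{BH19} for H\"older classes. For model \eqref{eq:model}, \citet{W09} constructed an estimator with error $\mathcal O_p(n^{-\alpha s/(2s+\alpha)})$ under somewhat stronger assumptions on $\mu$. The lower bound of this order is due to \citet{W11}, and we know of no other proof of it. That proof uses the moving average and spectral representations of fBm, the corresponding spaces of integrands \citep{PT00}, a singular integral equation and a fractional Girsanov theorem \citep{BHOZ08}. It ends with a testing bound in terms of the Kullback--Leibler divergence \citep[Theorem~2.2]{T09}.

Of these tools, the proof below keeps only the moving average representation, which is verified along the way. The others are replaced by two changes of variable, an exponential tilt of ordinary white noise and the Cauchy--Schwarz inequality. No Fourier transform has to be computed.

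\section{Lower bound}
\label{sec:result}

In the following statement the infimum is over all estimators based on $Y$. The supremum is over all $\theta\in(0,1)$ and all $\mu$ in the class indicated.

\begin{theorem}
\label{thm:main}
Consider model \eqref{eq:model} with $0<\alpha\le1$. There is a constant $c>0$, depending only on $s$ and $\alpha$, such that for every $a\neq0$ and $L>0$,
\begin{equation}
\inf_{\widehat\theta_n}\ \sup_{\mu\in\mathscr F_s(\theta,L)}\E\big|\widehat\theta_n-\theta\big|^2
\ \ge\ c\,a^{-2}L^{2\alpha/(2s+\alpha)}\,\varepsilon^{4\alpha s/(2s+\alpha)}
\label{eq:main}
\end{equation}
once $\varepsilon$ is sufficiently small. In particular, for some $C>0$,
\begin{equation}
\liminf_{n\to\infty}\ \inf_{\widehat\theta_n}\ \sup_{\mu\in\mathscr F_s(\theta)}
n^{2\alpha s/(2s+\alpha)}\,\E\big|\widehat\theta_n-\theta\big|^2\ \ge\ C .
\label{eq:wishart}
\end{equation}
\end{theorem}

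Inequality \eqref{eq:wishart} with $\alpha<1$ is Theorem~1 of \citet{W11}. It follows from \eqref{eq:main} because $\mathscr F_s(\theta,1)\subset\mathscr F_s(\theta)$ and $\varepsilon\asymp n^{-1/2}$. At $\alpha=1$, the powers of $a$, $L$ and $\varepsilon$ in \eqref{eq:main} agree with those of \citet[Theorem~2]{GTZ06} for $\beta=1$ and $m=s-1$.

The dependence in the errors enters the proof through a single lemma, which is the subject of the next section.

\section{Preliminaries}
\label{sec:prelim}

Let $x_+^r$ equal $x^r$ for $x>0$ and $0$ otherwise. For $|r|<1/2$, an affine change of variable gives
\begin{equation}
\big\|(\cdot-u)_+^r-(\cdot-v)_+^r\big\|_2=\gamma_r\,|u-v|^{r+1/2},
\qquad
\gamma_r^2=\int_\R\big(y_+^r-(y-1)_+^r\big)^2\,dy .
\label{eq:scaling}
\end{equation}
Here $0<\gamma_r<\infty$, since $2r>-1$ and the integrand is $O(y^{2r-2})$ at infinity. This identity will be used with $r=d$ and with $r=-d$, where
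\[
d=H-\tfrac12=\tfrac12(1-\alpha)\in[0,\tfrac12).
\]

Let $W$ be white noise on $\R$. That is, $W(g)$ is a centred Gaussian variable, linear in $g\in\mathscr L_2(\R)$, with variance $\|g\|_2^2$. Put
\[
K_t(y)=\gamma_d^{-1}\big\{(t-y)_+^d-(-y)_+^d\big\}.
\]
Then $K_0=0$, and $\|K_t-K_u\|_2=|t-u|^H$ by \eqref{eq:scaling} and reflection. We may therefore take $B_H(t)=W(K_t)$, which is the representation of \citet{MVN68}.

Shifting the white noise by a function $q$ adds $\langle K_t,q\rangle$ to $B_H(t)$. The drifts obtainable in this way are well understood in terms of fractional integrals \citep{DU99,P11}; see \citet{SH14} and \citet{BH25} for related uses in regression. Only the following explicit case is needed. It rests on the beta integral from Abel's classical inversion formula.

\begin{lemma}
\label{lem:shift}
Let $\Delta$ be a Lipschitz function on $\R$ that vanishes outside $[b,b+h]$, where $b\ge0$. Then there is a $q\in\mathscr L_2(\R)$ with
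\[
\langle K_t,q\rangle=\int_0^t\Delta(x)\,dx\quad\text{for all }t\in\R,
\qquad\text{and}\qquad
\|q\|_2\le A\,h^{\alpha/2}\,\|\Delta'\|_1 ,
\]
where $A$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
For $u\ge0$ let $p_u(y)=(y-u)_+^{-d}$. The term $(-y)_+^d$ of $K_t$ vanishes wherever $p_u\ne0$. The substitution $y=u+(t-u)w$ therefore gives
\begin{equation}
\int_\R K_t(y)p_u(y)\,dy=\kappa\,(t-u)_+,
\qquad
\kappa=\gamma_d^{-1}\int_0^1(1-w)^dw^{-d}\,dw\in(0,\infty),
\label{eq:abel}
\end{equation}
both sides being zero when $t\le u$. Define
\[
q=\kappa^{-1}\int_b^{b+h}(p_u-p_b)\,\Delta'(u)\,du .
\]
By \eqref{eq:scaling}, $\|p_u-p_b\|_2\le\gamma_{-d}\,h^{\alpha/2}$ in this integral. This gives the bound on $\|q\|_2$ with $A=\gamma_{-d}/\kappa$, and it allows the inner product with $K_t$ to be taken under the integral sign. Using \eqref{eq:abel}, then $\int\Delta'=0$ and integration by parts,
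\[
\langle K_t,q\rangle=\int_b^{b+h}\big\{(t-u)_+-(t-b)_+\big\}\Delta'(u)\,du=\int_0^t\Delta(x)\,dx .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

As in \citet{GTZ06} and \citet{W11}, we use Le Cam's two-point method, moving the singularity by $\delta$ and compensating with a smooth term. \citet{W11} moves the kink with a ramp and compensates by removing the low frequencies of the ramp. Here the ramp is simply multiplied by a smooth cutoff.

\medskip
\noindent\emph{Two regression functions.}
Fix a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and put $\psi(z)=z(\chi(z)-1)$. The functions $\chi''$ and $\psi''$ are smooth, compactly supported and not identically zero, so $[\chi]_s$ and $[\psi]_s$ are finite and positive. The seminorm $[\,\cdot\,]_s$ is translation invariant, vanishes on constants and satisfies
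\begin{equation}
[f(\cdot/h)]_s=h^{-s}[f]_s,\qquad h>0 .
\label{eq:dilation}
\end{equation}
Fix $\theta_0\in(0,1)$ and set
\begin{equation}
h=\Big(\frac{\varepsilon^\alpha}{L}\Big)^{2/(2s+\alpha)},
\qquad
\delta=\frac{Lh^s}{2|a|\,[\chi]_s},
\qquad
\theta_1=\theta_0+\delta .
\label{eq:choice}
\end{equation}
Since $s\ge2$, we have $\delta\le h/2$ and $\theta_1<1$ for small $\varepsilon$. With $z=x-\theta_0$ and a constant $R>0$, define the compactly supported continuous functions
\[
\mu_0(x)=a\,z_+\,\chi(z/R),
\qquad
\Delta(x)=a\min(z_+,\delta)\,\chi(z/h),
\qquad
\mu_1=\mu_0-\Delta .
\]
The smooth parts $f_j(x)=\mu_j(x)-a(x-\theta_j)_+$ are
\[
f_0(x)=aR\,\psi(z/R),
\qquad
f_1(x)=f_0(x)+a\delta\,\{1-\chi(z/h)\}.
\]
The second formula holds because $z_+-(z-\delta)_+=\min(z_+,\delta)$, and this equals $\delta$ wherever $\chi(z/h)\ne1$. By \eqref{eq:dilation}, $[f_0]_s=|a|R^{1-s}[\psi]_s$, and we fix $R$ so large that this is at most $L/2$. Then
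\[
[f_1]_s\le L/2+|a|\,\delta\,h^{-s}[\chi]_s=L .
\]
Hence $\mu_j\in\mathscr F_s(\theta_j,L)$ for $j=0,1$.

\medskip
\noindent\emph{Absorbing the difference in the noise.}
The function $\Delta/a$ vanishes outside $[\theta_0,\theta_0+h]$. It rises from $0$ to $\delta$ and then falls back to $0$, so $\|\Delta'\|_1=2|a|\delta$. Let $q$ be given by Lemma~\ref{lem:shift} for the function $-\varepsilon^{-\alpha}\Delta$. By \eqref{eq:choice},
\[
\|q\|_2\le 2A|a|\,\delta\,h^{\alpha/2}\varepsilon^{-\alpha}=A/[\chi]_s=:M,
\]
and $M$ depends only on $s$ and $\alpha$.

Write $P$ for the underlying probability and let $dQ=\Lambda\,dP$, where $\Lambda=\exp\{W(q)-\|q\|_2^2/2\}$ is the density of \citet{CM44}. The Gaussian moment generating function gives
\[
\E_P\Lambda=1,\qquad
\E_P\Lambda^2=e^{\|q\|_2^2}\le e^{M^2},\qquad
\E_Q\,e^{W(g)}=e^{\langle g,q\rangle+\|g\|_2^2/2}.
\]
So under $Q$ the variables $W(g)$ are jointly Gaussian with unchanged covariances and with means $\langle g,q\rangle$. Since $\varepsilon^\alpha\langle K_t,q\rangle=-\int_0^t\Delta$, the process
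\[
Y(t)=\int_0^t\mu_0(x)\,dx+\varepsilon^\alpha W(K_t),\qquad t\in\R,
\]
follows model \eqref{eq:model} with $\mu=\mu_0$ under $P$, and with $\mu=\mu_1$ under $Q$.

\medskip
\noindent\emph{The risk.}
For any estimator $\widehat\theta_n=\widehat\theta_n(Y)$, let $\mathcal R$ be the larger of the two risks $\E_P|\widehat\theta_n-\theta_0|^2$ and $\E_Q|\widehat\theta_n-\theta_1|^2$. The triangle and Cauchy--Schwarz inequalities, used as in \citet{BL96}, give
\[
\delta\ \le\ \E_Q\big|\widehat\theta_n-\theta_1\big|+\E_P\big\{\Lambda\,\big|\widehat\theta_n-\theta_0\big|\big\}
\ \le\ \big(1+e^{M^2/2}\big)\,\mathcal R^{1/2}.
\]
By \eqref{eq:choice}, $\delta=L^{\alpha/(2s+\alpha)}\varepsilon^{2\alpha s/(2s+\alpha)}/(2|a|[\chi]_s)$. Squaring yields \eqref{eq:main} with $c=\{2[\chi]_s(1+e^{M^2/2})\}^{-2}$. \hfill$\Box$

\end{document}
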